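# Strongly Consistent Emphatic Temporal-Difference Learning at the On-Policy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy Temporal-Difference (TD) algorithm is *loosely consistent* if its expected update converges to the fixed point of On-policy TD($\lambda$). He et al. (2023) established this property for a family of emphatic algorithms, LC-ETD, with arbitrary linear features. We show that loose consistency forces unbounded variance on every trace that, like theirs, combines importance-sampling products with predetermined coefficients. We then introduce *Strongly Consistent Emphatic TD* (SC-ETD($\lambda$)), which learns the coefficients. In every finite ergodic problem, it has the expected update of On-policy TD($\lambda$), its trace has bounded variance, and its iterates converge almost surely to the on-policy fixed point at the on-policy rate $O(\sqrt{\log\log t/t})$. It needs no realizability assumption and costs $O(d\log t)$ per step with $d$ features. On general state spaces, the same algorithm attains a polynomial rate determined by the essential spectral radius of the target chain. We prove that no estimator can guarantee a better exponent.

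## 1 INTRODUCTION

In off-policy prediction, an agent follows a behavior policy and estimates the value function of a different target policy. With linear function approximation, a natural goal is the *on-policy fixed point*, the limit of TD($\lambda$) when it is run on the target policy's own data. Its error is within a known factor of the best that the features allow (Tsitsiklis and Van Roy, 1997).

One route to this point is to reweight the TD update by a learned ratio of state distributions (Hallak and Mannor, 2017). Recent methods have simplified ratio learning and weakened its assumptions (Che et al., 2025; van der Laan and Kallus, 2026), but they still need a function class that approximates the ratio.

A second route weights the update by products of importance-sampling (IS) ratios and needs no such class. Full-IS-TD($\lambda$) uses the product over the whole past (Precup et al., 2001). Emphatic TD (ETD($\lambda$), Sutton et al., 2016) discounts long products. It converges almost surely (Yu, 2015), and its restarted and truncated variants have finite-time guarantees (Guan et al., 2022; Zhang and Whiteson, 2022), but their limits generally differ from the on-policy fixed point. He et al. (2023) let the discounting fade over time. Their main theorem says that the resulting algorithm, LC-ETD($\lambda,\beta,\nu$), has the expected update of On-policy TD($\lambda$), provided that certain limits exist. It gives no variance bound, no convergence of the iterates, and no rate.

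In this paper, we obtain all three for a new emphatic algorithm. We first prove that bounded variance is impossible when the coefficients of the IS products are fixed in advance. We then learn signed coefficients by extrapolation, which gives SC-ETD($\lambda$). To our knowledge, it is the first off-policy TD algorithm that provably reaches the on-policy fixed point at the on-policy rate with arbitrary features and arbitrary policy mismatch. Our theorem also covers general state spaces, where we determine the optimal exponent. All proofs are in the appendix.

## 2 BACKGROUND

Consider a Markov Decision Process (MDP) with a measurable state space $\mathcal S$, a finite action space, an arbitrary initial distribution, and a discount factor $\gamma\in[0,1)$. The behavior policy $\mu$ generates one trajectory, with rewards $R_{t+1}=r(S_t,A_t)$. The target policy is $\pi$, the IS ratio is $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, and the features are $\boldsymbol\phi_t\doteq\boldsymbol\phi(S_t)\in\mathbb R^d$. The learner receives features, ratios, and rewards. It need not be able to tell states apart.

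Let $P_\pi$ and $P_\mu$ be the transition operators, acting on bounded measurable functions with the supremum norm. We write $d_\pi(f)$ and $d_\mu(f)$ for stationary means. Operators act entrywise on vector- and matrix-valued functions, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Assumption 2.1** (Ergodicity)**.** There are $C<\infty$ and $\zeta\in(0,1)$ such that $\|P_\pi^kf-d_\pi(f)\|_\infty\le C\zeta^k\|f\|_\infty$ for all $k$ and $f$, and likewise for $\mu$.

**Assumption 2.2** (Coverage)**.** The policy $\mu$ gives positive probability to every action that $\pi$ can take, and $\mathbb E_\mu[\rho_t^2\mid S_t=s]\le\chi$ for all $s$, where $\chi>1$ is known.

**Assumption 2.3** (Independent Features)**.** Features and rewards are bounded, and $d_\pi(\boldsymbol\phi\boldsymbol\phi^\top)$ is nonsingular.

For finite $\mathcal S$, these follow from the three assumptions of He et al. (2023). The number $\chi$ depends only on the policies, and any upper bound on the IS ratios that exceeds one will do.

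**Consistency** Fix $\lambda\in[0,1]$. We study updates

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha_t\delta_t\mathbf z_t,\qquad \delta_t\doteq R_{t+1}+\gamma\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t-\boldsymbol\phi_t^\top\boldsymbol\theta_t. \tag{1}$$

Define the $(d+1)$-vectors $\boldsymbol\psi_t\doteq(\gamma\boldsymbol\phi_{t+1}-\boldsymbol\phi_t;\,R_{t+1})$ and $\boldsymbol\vartheta_t\doteq(\boldsymbol\theta_t;\,1)$. Then $\delta_t\mathbf z_t=\mathbf X_t\boldsymbol\vartheta_t$, where $\mathbf X_t\doteq\mathbf z_t\boldsymbol\psi_t^\top$. The *expected update* replaces $\mathbf X_t$ by $\lim_t\mathbb E_\mu[\mathbf X_t]$. For On-policy TD($\lambda$), the corresponding matrix is

$$\mathbf G=[-\mathbf A,\ \mathbf b]\doteq\sum_{l\ge0}(\gamma\lambda)^l\,d_\pi\big(\boldsymbol\phi\,(P_\pi^l\mathbf y)^\top\big),\qquad \mathbf y(s)\doteq\mathbb E_\pi[\boldsymbol\psi_0\mid S_0=s].$$

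Let $\omega$ be the smallest eigenvalue of $(\mathbf A+\mathbf A^\top)/2$. As in Tsitsiklis and Van Roy (1997), $\omega>0$. Indeed, $\mathbf A=d_\pi(\boldsymbol\phi((I-N)\boldsymbol\phi)^\top)$, where $N=\gamma(1-\lambda)P_\pi(I-\gamma\lambda P_\pi)^{-1}$ has norm less than one on $L^2(d_\pi)$.

The on-policy fixed point is $\bar{\boldsymbol\theta}_{\rm On}\doteq\mathbf A^{-1}\mathbf b$. Following He et al. (2023), an algorithm is *loosely consistent* if its expected update converges to $\bar{\boldsymbol\theta}_{\rm On}$ from every initialization. It is *strongly consistent* if its iterates do so almost surely.

**Essential Spectral Radius** Let $\zeta_{\rm ess}$ be the infimum of the $q>0$ such that the spectrum of $P_\pi$ in $\{|z|>q\}$ consists of finitely many poles of the resolvent with finite multiplicity. Equivalently (Nussbaum, 1970),

$$\zeta_{\rm ess}=\lim_{k\to\infty}\ \inf_{Q\text{ compact}}\|P_\pi^k-Q\|_{\rm op}^{1/k}.$$

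Thus $\zeta_{\rm ess}\le\zeta$. If $P_\pi$ is within distance $q$ of a finite-rank operator, then $\zeta_{\rm ess}\le q$, however slowly the chain mixes. Our rates involve the exponent

$$\kappa(q)\doteq\frac{\log(1/q)}{2\log(1/q)+\log\chi},\qquad\kappa(0)\doteq\frac12 .$$

**LC-ETD($\lambda,\beta,\nu$)** This algorithm uses Update (1) with $\mathbf z_{-1}=\mathbf 0$, $F_0=1$, and

$$\begin{aligned}\mathbf z_t&=\rho_t(\gamma\lambda\mathbf z_{t-1}+M_t\boldsymbol\phi_t),\\ M_t&=(1-\lambda h(t))F_t+\lambda g(t),\\ F_t&=(1-g(t))\rho_{t-1}F_{t-1}+g(t).\end{aligned}$$

The schedules $g,h$ take values in $[0,1]$, are determined by $\beta$ and $\nu$, and tend to zero. Theorem 3.2 of He et al. (2023) states that $\mathbb E_\mu[\mathbf X_t]\to\mathbf G$ in a finite MDP if $\mathbb E_\mu[F_t\mid S_t=s]$ and $\mathbb E_\mu[\mathbf z_t\mid S_t=s]$ converge for every $s$.

**Partial-History Weighting** Hu and Wager (2023) estimate a long-run average reward in a partially observed MDP using one IS product of logarithmic length. If the chains contract total variation by a factor $q$ and $\rho_t\le\chi$, their root-mean-square error is $O(t^{-\kappa(q)})$, and they prove that this is minimax. The exponent tends to zero as mixing slows.

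**Extrapolation** Dann et al. (2021) observe that expected rewards in a low-rank MDP satisfy a linear recurrence. They estimate the first few by IS and extrapolate, obtaining a root-$n$ error from $n$ episodes, with a constant that grows with the horizon. We build on this idea and on minimal polynomial extrapolation (Cabay and Jackson, 1976). We also borrow the comparison of a fitted filter with an ideal one through their convolution (Juditsky and Nemirovski, 2009), the selection principle of Lepski (1990), also used by Hu and Wager (2023), and the clipping of IS weights (Ionides, 2008).

## 3 TOWARDS STRONGLY CONSISTENT TD LEARNING

### THE PRICE OF FIXED COEFFICIENTS

The hypothesis on limits in the theorem of He et al. (2023) can be removed in a few lines (Appendix B). Variance is the more serious obstacle. Every one-step LC-ETD algorithm has the form

$$\mathbf z_t=\rho_tF_t\boldsymbol\phi_t,\qquad F_t=\sum_{k=0}^tc_{t,k}\,\rho_{t-k}\cdots\rho_{t-1}, \tag{2}$$

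with deterministic coefficients, where the empty product is one. *Could a better schedule keep the variance bounded?* It could not, even with negative coefficients.

**Two-State Tasks** States and actions both lie in $\{0,1\}$. Action $0$ leads to state $0$. Action $1$ keeps the state with probability $q\in(0,1)$ and otherwise redraws it uniformly. The target policy always takes action $1$, and the behavior policy is uniform. The feature is the constant $1$, the reward is the current state, and $S_0\sim d_\mu$.

**Proposition 3.1** (Fixed Coefficients)**.** *Suppose that a deterministic real array $(c_{t,k})$ makes the trace (2) loosely consistent on every Two-state task. Then $\operatorname{Var}(F_t)\to\infty$ on every such task.*

For a single task, however, the bounded weight $F_t=(\rho_{t-1}-q)/(1-q)$ gives exactly the on-policy expected update. Good coefficients exist, but they depend on the unknown dynamics. We will learn them.

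### EXTRAPOLATED TRACE

Define

$$W_{t,k}\doteq\rho_{t-k}\cdots\rho_t,\qquad\mathbf e_{t,k}\doteq\sum_{l=0}^k(\gamma\lambda)^l\boldsymbol\phi_{t-l}.$$

The vector $W_{t,k}\mathbf e_{t,k}$ is the trace of Full-IS-TD($\lambda$) restarted $k$ steps ago. With $\mathcal H_t\doteq\sigma(S_0,A_0,\dots,S_t)$, a change of measure gives

$$\mathbb E_\mu[W_{t,k}\mathbf e_{t,k}\boldsymbol\psi_t^\top\mid\mathcal H_{t-k}]=\mathbf f_k(S_{t-k}),\qquad \mathbf f_k\doteq\sum_{l=0}^k(\gamma\lambda)^lP_\pi^{k-l}\big(\boldsymbol\phi\,(P_\pi^l\mathbf y)^\top\big). \tag{3}$$

The matrices $\mathbf G_k\doteq d_\mu(\mathbf f_k)$ tend to $\mathbf G$, but the variance of estimating $\mathbf G_k$ can grow like $\chi^k$. We therefore seek a combination $\sum_kc_k\mathbf G_k$ of early terms that is already close to $\mathbf G$. We recognize such a combination by checking that it barely changes when all its lags are increased.

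The candidate *filters* for a *window* $w\ge0$ are

$$\mathcal C_w\doteq\Big\{c:\ \operatorname{supp}c\subseteq\{w-m_w,\dots,w\},\ \sum_kc_k=1,\ \|c\|_1\le2^{m_w}\Big\},\qquad m_w\doteq\lfloor\sqrt w\rfloor .$$

Divide time into epochs $I_n\doteq\{2^n,\dots,2^{n+1}-1\}$, and set

$$K_n\doteq\Big\lceil\frac n{\log_2\chi}\Big\rceil,\qquad\varepsilon_n\doteq\sqrt{2^{-n}\log n},\qquad\sigma_k\doteq(k+1)\chi^{k/2},\qquad\tau_w\doteq2^{m_w}\sigma_w .$$

Fix $n_0\ge3$ such that $2^n\ge\max\{4K_n,d+1\}$ for all $n\ge n_0$. For $n\ge n_0$, $t\in I_n$, and $0\le k\le2K_n$, let

$$\bar W_{t,k}\doteq\min\{W_{t,k},\ \chi^{k/2}/\varepsilon_n\},\qquad\mathbf z_{t,k}\doteq\bar W_{t,k}\mathbf e_{t,k},\qquad\mathbf X_{t,k}\doteq\mathbf z_{t,k}\boldsymbol\psi_t^\top .$$

Given estimates $\hat{\mathbf G}_{n,k}$ of $\mathbf G_k$, we score a filter by the convex function

$$J_n(c)\doteq\max_{1\le j\le K_n}\frac1{\sigma_j}\Big\|\sum_kc_k\big(\hat{\mathbf G}_{n,k+j}-\hat{\mathbf G}_{n,k}\big)\Big\|. \tag{4}$$

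### STRONGLY CONSISTENT EMPHATIC TD

SC-ETD($\lambda$) uses the shortest window whose best score is small enough to be explained by noise.

> **Algorithm 1:** SC-ETD($\lambda$)
>
> **Input:** $\gamma$, $\lambda$, $\chi$, a step-size constant $\alpha>0$, and any $\boldsymbol\theta_0$. Set $\mathbf z_t=\mathbf 0$ for $t<2^{n_0+2}$.
>
> For each epoch $n=n_0,n_0+1,\dots$:
>
> 1. **Update.** If $n\ge n_0+2$, apply Update (1) at each $t\in I_n$ with $\alpha_t=\alpha/t$ and $\mathbf z_t=\sum_k\hat c_{n-2,k}\,\mathbf z_{t,k}$.
> 2. **Estimate.** Take $d+1$ consecutive blocks of length $\lfloor2^n/(d+1)\rfloor$ in $I_n$. For $k\le2K_n$, let column $i$ of $\hat{\mathbf G}_{n,k}$ be the average of column $i$ of $\mathbf X_{t,k}$ over block $i$.
> 3. **Fit.** For each $w\le K_n$, use a deterministic solver to find $c^w\in\mathcal C_w$ with $J_n(c^w)\le\min_{\mathcal C_w}J_n+\varepsilon_n$.
> 4. **Select.** Let $\hat w_n$ be the smallest $w$ with $J_n(c^w)\le n^2\tau_w\varepsilon_n$, or $0$ if there is none. Set $\hat c_n=c^{\hat w_n}$.

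Steps 1 and 2 run together and take $O(d\log t)$ operations per time step. The score depends on the estimates only through their Gram matrix, which can be accumulated one column at a time. The memory is therefore $O(d\log t)+\operatorname{polylog}t$. The Gram matrix and the convex programs add $O(d^2\log^2t)+\operatorname{polylog}t$ operations per epoch.

**Theorem 3.2** (Strong Consistency of SC-ETD($\lambda$))**.** *Let Assumptions 2.1–2.3 hold. For every $\lambda\in[0,1]$, $\alpha>0$, and $\boldsymbol\theta_0$, the following are true.*

1. *SC-ETD($\lambda$) has the expected update of On-policy TD($\lambda$), that is, $\mathbb E_\mu[\mathbf X_t]\to\mathbf G$.*
2. *Almost surely, $\boldsymbol\theta_t\to\bar{\boldsymbol\theta}_{\rm On}$.*
3. *Suppose that $\mathcal S$ is finite or, more generally, that $P_\pi$ has finite rank. Then $\hat w_n$ is almost surely eventually constant, and $\sup_t\mathbb E_\mu\|\mathbf z_t\|^2<\infty$. If $\alpha\omega>1/2$, then almost surely*
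$$\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}\|=O\Big(\sqrt{\log\log t/t}\Big).$$
4. *On any state space, if $\alpha\omega>1/2$, then almost surely*
$$\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}\|=O(t^{-\kappa'})\quad\text{for every }\kappa'<\kappa(\zeta_{\rm ess}).$$

*Remark* 3.3. Part 1 is the conclusion that He et al. (2023) prove for LC-ETD, here without assuming any limits or a finite state space. Parts 2 and 3 add convergence, bounded variance, and a rate throughout their setting. By Proposition 3.1, no version of LC-ETD has the variance bound.

*Remark* 3.4. On-policy TD($\lambda$) itself has no better general rate than Part 3. With $\gamma=0$, $\phi\equiv1$, and $\alpha=1$, it computes a sample mean, to which the law of the iterated logarithm applies. The condition $\alpha\omega>1/2$ is the usual sufficient condition for step sizes $\alpha/t$.

*Remark* 3.5. Parts 3 and 4 improve the exponent of partial-history weighting by replacing the mixing rate with $\zeta_{\rm ess}$. Finitely many slow modes thus have no effect on the exponent. The algorithm is not told the number of states, the rank, $\zeta$, or $\zeta_{\rm ess}$. This does not conflict with the minimax bound of Hu and Wager (2023), whose hard task changes with the sample size.

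## 4 SHARPNESS OF THE RATE

Theorem 3.2 concerns a fixed task, so a minimax bound cannot show that it is sharp. We need one task that remains hard along an infinite sequence of times. Our construction adapts the chain of hidden states used by Hu and Wager (2023).

**Theorem 4.1** (Optimality of the Exponent)**.** *Fix $\gamma$, $\lambda$, $\chi>1$, $q\in(0,1)$, and $\kappa'>\kappa(q)$. Let $\hat\theta_t$ be any sequence of estimators based on the features, actions, ratios, and rewards of the first $t$ steps. There is a countable-state task with $d=1$ and $\zeta_{\rm ess}\le q$, satisfying Assumptions 2.1–2.3, on which*

$$\limsup_{t\to\infty}\ \mathbb P_\mu\big(|\hat\theta_t-\bar\theta_{\rm On}|\ge t^{-\kappa'}\big)\ge\frac14 .$$

Hence $\kappa(q)$ is the optimal exponent for the class $\zeta_{\rm ess}\le q$, and SC-ETD($\lambda$) attains it for all $q$ simultaneously.

## 5 CONCLUSIONS AND DISCUSSION

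Loosely consistent traces with predetermined coefficients must have unbounded variance. Learning the coefficients removes this conflict in finite MDPs and recovers both the limit and the almost-sure rate of On-policy TD($\lambda$). On general state spaces, the essential spectral radius determines the best exponent that can be guaranteed.

Our guarantees are asymptotic. Their constants depend on the task and can be exponential in the limiting window. Exponential dependence on the rank is unavoidable in the related problem of Dann et al. (2021). We have not tested the algorithm empirically, and its thresholds were chosen to simplify the proofs. Our results also do not decide whether the iterates of LC-ETD itself converge.

## A PROOF OF THE STRONG CONSISTENCY OF SC-ETD

Expectations are under $\mu$. The letter $C$ denotes deterministic constants that may change from line to line. They may depend on the task, the algorithm's inputs, and a fixed $q$, but not on times, epochs, lags, or windows. Since $\gamma\lambda<1$, the quantities $\mathbf e_{t,k}$, $\boldsymbol\psi_t$, and $\mathbf f_k$ are uniformly bounded. Assumption 2.2 gives

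$$\mathbb E[W_{t,k}\mid\mathcal H_{t-k}]=1,\qquad\mathbb E[W_{t,k}^2\mid\mathcal H_{t-k}]\le\chi^{k+1}. \tag{5}$$

For $t\in I_n$, we have $0\le W_{t,k}-\bar W_{t,k}\le W_{t,k}^2\,\varepsilon_n\chi^{-k/2}$. Therefore

$$\mathbb E[W_{t,k}-\bar W_{t,k}\mid\mathcal H_{t-k}]\le C\chi^{k/2}\varepsilon_n. \tag{6}$$

We first show that a good filter exists.

**Lemma A.1.** *For each $q\in(\zeta_{\rm ess},1)$, there are $D\ge0$ and real numbers $p_0,\dots,p_D$ summing to one such that*

$$\Big\|\sum_{i=0}^Dp_i(\mathbf G_{k+i}-\mathbf G)\Big\|\le Cq^k\quad\text{for all }k\ge0 .$$

*If $P_\pi$ has finite rank, they can be chosen so that the left side is zero for all $k\ge0$.*

*Proof.* By Assumption 2.1 and Eq. (3),

$$\|\mathbf G_k-\mathbf G\|\le C\sum_{l\le k}(\gamma\lambda)^l\zeta^{k-l}+C\sum_{l>k}(\gamma\lambda)^l,$$

which decays geometrically. Hence $\mathbf E(x)\doteq\sum_k(\mathbf G_k-\mathbf G)x^k$ is analytic in a disc of radius greater than one. For $|x|<1$, summing Eq. (3) yields

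$$\mathbf E(x)=d_\mu\Big((I-xP_\pi)^{-1}\Big[\boldsymbol\phi\,\big((I-\gamma\lambda xP_\pi)^{-1}\mathbf y\big)^\top\Big]\Big)-\frac{\mathbf G}{1-x}.$$

The right side is meromorphic in $|x|<1/\zeta_{\rm ess}$. It has finitely many poles in $|x|\le1/q$. They are symmetric under conjugation, and $1$ is not among them. We can therefore choose a real polynomial $p(x)=\sum_{i=0}^Dp_ix^{D-i}$ with $p(1)=1$ such that $p\mathbf E$ is analytic in a neighborhood of $|x|\le1/q$. The coefficient of $x^{k+D}$ in $p\mathbf E$ is $\sum_ip_i(\mathbf G_{k+i}-\mathbf G)$, so Cauchy's estimate proves the bound.

If $P_\pi$ has finite rank, it satisfies a polynomial equation, so $\mathbf E$ is rational. Let $p$ be the least common denominator of its entries, normalized by $p(1)=1$. Take $D$ larger than the degrees of $p$ and $p\mathbf E$, allowing zero leading coefficients. The coefficients of $x^{k+D}$ then vanish. ∎

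The next bound is uniform over lags, so it also applies to filters chosen from the data. Let $Z_n$ be the smallest number such that

$$\Big\|\sum_{t\in I}(\mathbf X_{t,k}-\mathbf G_k)\Big\|+\Big|\sum_{t\in I}(\bar W_{t,k}-1)\Big|\le Z_n\sigma_k2^n\varepsilon_n \tag{7}$$

for all $k\le2K_n$ and all intervals $I\subseteq I_n$.

**Lemma A.2.** *There are constants $C_0,C$ such that $\mathbb P(Z_n>C_0x)\le Cn^{2-x}$ for all $n\ge n_0$ and $x\ge1$.*

*Proof.* We use Freedman's (1975) inequality. If a martingale $(M_i)$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then

$$\mathbb P\big(\max_i|M_i|\ge y\big)\le2\exp\big(-y^2/(2v+2by)\big).$$

Fix $k$ and put $\Lambda\doteq\chi^{k/2}2^n\varepsilon_n\ge1$. Let $Y_t$ be an entry of $\mathbf X_{t,k}$ and $f$ the matching entry of $\mathbf f_k$, or let $Y_t=\bar W_{t,k}$ and $f\equiv1$. Decompose $Y_t-d_\mu(f)$ as

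$$\big(Y_t-\mathbb E[Y_t\mid\mathcal H_{t-k}]\big)+\big(\mathbb E[Y_t\mid\mathcal H_{t-k}]-f(S_{t-k})\big)+\big(f(S_{t-k})-d_\mu(f)\big).$$

The variable $Y_t$ is $\mathcal H_{t+1}$-measurable. The first terms therefore form a martingale difference sequence along each residue class of $t$ modulo $k+1$. By the clipping and Eq. (5), each of these $k+1$ martingales has

$$b\le C\chi^{k/2}/\varepsilon_n=C\Lambda/\log n,\qquad v\le C2^n\chi^k=C\Lambda^2/\log n. \tag{8}$$

By Eqs. (3), (5), and (6), the absolute values of the second terms sum to at most $C\Lambda$.

For the third terms, let $\tilde f\doteq\sum_{j\ge0}(P_\mu^jf-d_\mu(f))$. This function is bounded uniformly in $k$ and satisfies $f-d_\mu(f)=\tilde f-P_\mu\tilde f$. Up to bounded end terms, the sum of the third terms is thus a martingale with increments $\tilde f(S_{s+1})-P_\mu\tilde f(S_s)$. This martingale also satisfies Eq. (8).

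For a large enough constant $C'$, each of the $k+2$ martingales exceeds $C'x\Lambda$ in absolute value at some time with probability at most $2n^{-x}$. There are $O(n^2)$ martingales over all lags and entries. A sum over an interval is a difference of two initial sums, so a union bound completes the proof. ∎

Taking $x=4$ and applying the Borel–Cantelli lemma shows that, almost surely, $Z_n\le4C_0$ for all large $n$. In particular, the events $\mathcal E_n\doteq\{Z_n\le C_0n\}$ eventually hold. Taking $x=n$ gives

$$\mathbb P(\mathcal E_n^c)\le Cn^{2-n}. \tag{9}$$

For a filter $c$, define its bias and its shift differences by

$$\mathbf B(c)\doteq\sum_kc_k\mathbf G_k-\mathbf G,\qquad\boldsymbol\Delta_j(c)\doteq\sum_kc_k(\mathbf G_{k+j}-\mathbf G_k).$$

**Lemma A.3.** *Fix $q\in(\zeta_{\rm ess},1)$. For all $n$ beyond a deterministic index, the following hold on $\mathcal E_n$.*

*(a) $\|\mathbf B(\hat c_n)\|+\tau_{\hat w_n}\varepsilon_n\le2^{-\kappa(q)n+C\sqrt n}$.*

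*(b) If $P_\pi$ has finite rank, then $\hat w_n$ equals a deterministic constant $w_*$, and $\|\mathbf B(\hat c_n)\|\le C(1+Z_n)\varepsilon_n$.*

*Proof.* Eq. (7) gives $\|\hat{\mathbf G}_{n,k}-\mathbf G_k\|\le CZ_n\sigma_k\varepsilon_n$. Let $\bar J_n(c)\doteq\max_{1\le j\le K_n}\|\boldsymbol\Delta_j(c)\|/\sigma_j$ be the score without noise. Since $\sigma_{k+j}\le\sigma_k\sigma_j$,

$$|J_n(c)-\bar J_n(c)|\le CZ_n\tau_w\varepsilon_n\qquad(c\in\mathcal C_w,\ w\le K_n). \tag{10}$$

Take $p$ from Lemma A.1. Because both $c$ and $p$ sum to one, every integer $h\ge0$ satisfies

$$\mathbf B(c)=\sum_kc_k\sum_ip_i(\mathbf G_{k+h+i}-\mathbf G)-\sum_ip_i\boldsymbol\Delta_{h+i}(c). \tag{11}$$

Let $p^{[w]}$ be the filter that puts $p_i$ at lag $w-D+i$. It belongs to $\mathcal C_w$ for all large $w$.

(a) Let $u\doteq\lceil n\log2/(2\log(1/q)+\log\chi)\rceil$. Then $m_u\le C\sqrt n$, and $u+D\le K_n$ for large $n$. Moreover,

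$$q^u\le\chi^{u/2}2^{-n/2}\le C2^{-\kappa(q)n}. \tag{12}$$

Lemma A.1 gives $\bar J_n(p^{[u]})\le Cq^u\le C\tau_u\varepsilon_n$. By Eq. (10), on $\mathcal E_n$ and for large $n$,

$$J_n(c^u)\le J_n(p^{[u]})+\varepsilon_n\le Cn\tau_u\varepsilon_n\le n^2\tau_u\varepsilon_n .$$

Thus window $u$ passes the test in Step 4. It follows that $w\doteq\hat w_n$ also passes and that $w\le u$. Applying Eq. (10) to $c\doteq\hat c_n$ gives

$$\|\boldsymbol\Delta_j(c)\|\le2n^2\tau_w\sigma_j\varepsilon_n\qquad(0\le j\le K_n).$$

Now use Eq. (11) with $h=u-w$. Every $k$ in the support of $c$ has $k+h\ge u-m_u$, so the first term has norm at most $C2^{m_u}q^{u-m_u}$. The second has norm at most

$$Cn^2\tau_w\sigma_{h+D}\varepsilon_n\le Cn^42^{m_u}\chi^{u/2}\varepsilon_n .$$

By Eq. (12), both are at most $2^{-\kappa(q)n+C\sqrt n}$. The same bound holds for $\tau_w\varepsilon_n\le\tau_u\varepsilon_n$.

(b) Take the finite-rank choice of $p$. Call $c$ *exact* if $\boldsymbol\Delta_j(c)=\mathbf 0$ for all $j\ge1$. Every $p^{[w]}$ with $w\ge D$ is exact, so there is a smallest $w_*$ for which $\mathcal C_{w_*}$ contains an exact filter $c^*$.

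For $w<w_*$, the open sets $\{c:\boldsymbol\Delta_j(c)\ne\mathbf 0\}$, $j\ge1$, cover the compact set $\mathcal C_w$. Passing to a finite subcover shows that $\min_{\mathcal C_w}\bar J_n$ is bounded away from zero for large $n$. Since $n^2\varepsilon_n\to0$, Eq. (10) shows that these finitely many windows all fail the test on $\mathcal E_n$ for large $n$. On the other hand,

$$J_n(c^{w_*})\le J_n(c^*)+\varepsilon_n\le C(1+Z_n)\varepsilon_n,$$

so $w_*$ passes and $\hat w_n=w_*$. Eq. (10) now gives $\|\boldsymbol\Delta_j(\hat c_n)\|\le C(1+Z_n)\varepsilon_n$ for $j\le D$. Apply Eq. (11) with $h=0$, where the first term vanishes. ∎

The last lemma is deterministic. It uses summation by parts, a standard device in linear stochastic approximation (see Kouritzin, 1996), and needs no bound on individual updates.

**Lemma A.4.** *Let $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+(\alpha/t)\mathbf X_t\boldsymbol\vartheta_t$. Suppose that, for all large $n$ and all intervals $I\subseteq I_n$,*

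$$\Big\|\sum_{t\in I}(\mathbf X_t-\mathbf G)\Big\|\le2^n\eta_n,\qquad\sum_{t\in I_n}\|\mathbf X_t\|\le2^nV_n,$$

*where $\xi_n\doteq\eta_n(1+V_n)\to0$. Then $\boldsymbol\theta_t\to\bar{\boldsymbol\theta}_{\rm On}$. If also $\xi_n=O(h_n)$ for a positive sequence with $\lim h_{n+1}/h_n>2^{-\alpha\omega}$, then $\max_{t\in I_n}\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}\|=O(h_n)$.*

*Proof.* Put $T=2^n$, $x_n\doteq\|\boldsymbol\theta_T-\bar{\boldsymbol\theta}_{\rm On}\|$, and $\bar x_n\doteq\max_{T\le t\le2T}\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}\|$. For $T\le t\le2T$, define

$$\mathbf U_t\doteq\sum_{s=T}^{t-1}\alpha_s(\mathbf X_s-\mathbf G),\qquad\boldsymbol\Xi_t\doteq\sum_{s=T}^{t-1}\alpha_s(\mathbf X_s-\mathbf G)\boldsymbol\vartheta_s .$$

The step sizes decrease, so Abel's inequality gives $\|\mathbf U_t\|\le\alpha\eta_n$. Summation by parts gives

$$\boldsymbol\Xi_t=\mathbf U_t\boldsymbol\vartheta_t-\sum_{s=T}^{t-1}\mathbf U_{s+1}(\boldsymbol\vartheta_{s+1}-\boldsymbol\vartheta_s).$$

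Since $\|\boldsymbol\vartheta_{s+1}-\boldsymbol\vartheta_s\|\le\alpha_s\|\mathbf X_s\|\|\boldsymbol\vartheta_s\|$, we obtain $\|\boldsymbol\Xi_t\|\le C\xi_n(1+\bar x_n)$.

The vector $\mathbf u_t\doteq\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}-\boldsymbol\Xi_t$ satisfies

$$\mathbf u_{t+1}=(\mathbf I-\alpha_t\mathbf A)\mathbf u_t-\alpha_t\mathbf A\boldsymbol\Xi_t .$$

Fix $\omega'\in(0,\omega)$. For large $t$, we have $\|\mathbf I-\alpha_t\mathbf A\|_{\rm op}\le1-\omega'\alpha_t$. Iterating, and using the telescoping bound $\sum_{s=T}^{t-1}\alpha_s\prod_{i=s+1}^{t-1}(1-\omega'\alpha_i)\le1/\omega'$, we get

$$\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}_{\rm On}\|\le x_n\prod_{s=T}^{t-1}(1-\omega'\alpha_s)+C\xi_n(1+\bar x_n).$$

Once $C\xi_n\le1/2$, maximizing over $t$ yields $1+\bar x_n\le2(1+x_n)$. Because $\sum_{s=T}^{2T-1}1/s\ge\log2$, it follows that

$$x_{n+1}\le(2^{-\alpha\omega'}+C\xi_n)x_n+C\xi_n,\qquad\bar x_n\le x_n+C\xi_n(1+x_n).$$

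Hence $x_n\to0$ and $\bar x_n\to0$. For the rate, choose $\omega'$ with $2^{-\alpha\omega'}<\lim h_{n+1}/h_n$. Dividing the first inequality by $h_{n+1}$ shows that $x_n/h_n$ is bounded, and the second then bounds $\bar x_n/h_n$. ∎

**Proof of Theorem 3.2.** In epoch $n\ge n_0+2$, write $c=\hat c_{n-2}$ and $w=\hat w_{n-2}$, so that $\mathbf X_t=\sum_kc_k\mathbf X_{t,k}$. Note that $\varepsilon_n\le\varepsilon_{n-2}\le2\varepsilon_n$. On every sample path, $m_w\le C\sqrt n$ and $\|\mathbf B(c)\|+\tau_w\le2^{Cn}$.

*Part 1.* The filter $c$ is $\mathcal H_{2^{n-1}}$-measurable. For $t\in I_n$ and $k\le K_n$, we have $t-k\ge2^{n-1}+2^{n-2}$. Eqs. (3) and (6) and Assumption 2.1 therefore give

$$\big\|\mathbb E[\mathbf X_{t,k}\mid\mathcal H_{2^{n-1}}]-\mathbf G_k\big\|\le C\chi^{k/2}\varepsilon_n+C\zeta^{2^{n-2}}\le C\sigma_k\varepsilon_n .$$

Fix $q\in(\zeta_{\rm ess},1)$. Using Lemma A.3(a) on $\mathcal E_{n-2}$ and Eq. (9) on its complement,

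$$\|\mathbb E[\mathbf X_t]-\mathbf G\|\le\mathbb E\big[\|\mathbf B(c)\|+C\tau_w\varepsilon_n\big]\le2^{-\kappa(q)n+C\sqrt n}+2^{Cn}(n-2)^{4-n}\to0 .$$

*Parts 2 and 4.* By Eq. (7) and $\|\mathbf X_{t,k}\|\le C\bar W_{t,k}$, the two inequalities in Lemma A.4 hold with

$$\eta_n=\|\mathbf B(c)\|+Z_n\tau_w\varepsilon_n,\qquad V_n=C(2^{m_w}+Z_n\tau_w\varepsilon_n).$$

Lemmas A.2 and A.3(a) show that, almost surely, $\xi_n\le2^{-\kappa(q)n+C\sqrt n}$ for large $n$. Lemma A.4 proves Part 2.

Given $0<\kappa'<\kappa(\zeta_{\rm ess})$, choose $q>\zeta_{\rm ess}$ with $\kappa(q)>\kappa'$, and take $h_n=2^{-\kappa'n}$. Since $\kappa'<1/2<\alpha\omega$, Lemma A.4 gives the rate $O(t^{-\kappa'})$. Letting $\kappa'$ increase along a countable sequence proves Part 4.

*Part 3.* By Lemmas A.2 and A.3(b), almost surely $w=w_*$ eventually and $\xi_n=O(\varepsilon_n)$. Since $\varepsilon_{n+1}/\varepsilon_n\to2^{-1/2}$, Lemma A.4 applies with $h_n=\varepsilon_n$ when $\alpha\omega>1/2$. For $t\in I_n$, $\varepsilon_n$ is of order $\sqrt{\log\log t/t}$.

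Finally, Eq. (5) and Minkowski's inequality give $\mathbb E[\|\mathbf z_t\|^2\mid\mathcal H_{2^{n-1}}]\le C\tau_w^2$. For large $n$, Lemma A.3(b) and Eq. (9) yield

$$\mathbb E\|\mathbf z_t\|^2\le C\tau_{w_*}^2+2^{Cn}(n-2)^{4-n},$$

which is bounded. In the finitely many earlier epochs, clipping bounds the trace. ∎

## B PROOFS FOR TRACES WITH FIXED COEFFICIENTS

Write $L_{t,k}\doteq\rho_{t-k}\cdots\rho_{t-1}$. For bounded $f$, a change of measure gives

$$\mathbb E[L_{t,k}f(S_t)]=\mathbb E[P_\pi^kf(S_{t-k})]. \tag{13}$$

**Proof of Proposition 3.1.** Let $Q_t(x)\doteq\sum_kc_{t,k}x^k$. In the task with parameter $q$, the behavior chain is in state $1$ with probability $m=(1-q)/(4-2q)<1/2$. By Eq. (13),

$$\mathbb E[\mathbf X_t]=\Big[-(1-\gamma)Q_t(1),\ \ \tfrac12Q_t(1)+\big(m-\tfrac12\big)Q_t(q)\Big].$$

The on-policy fixed point is $1/(2-2\gamma)$. Loose consistency therefore requires that $Q_t(1)\to\ell$ for some $\ell>0$ and that $Q_t(q)\to0$.

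The ratios are independent and uniform on $\{0,2\}$. Thus $(L_{t,k})_k$ is a martingale whose $k$th increment has variance $2^{k-1}$. With $T_{t,k}\doteq\sum_{j\ge k}c_{t,j}$, we have

$$\operatorname{Var}(F_t)=\sum_{k\ge1}2^{k-1}T_{t,k}^2,\qquad Q_t(1)-Q_t(q)=(1-q)\sum_{k\ge1}T_{t,k}q^{k-1}.$$

The Cauchy–Schwarz inequality gives $|Q_t(1)-Q_t(q)|^2\le2(1-q)^2\operatorname{Var}(F_t)$. Hence

$$\liminf_{t\to\infty}\operatorname{Var}(F_t)\ge\frac{\ell^2}{2(1-q)^2}.$$

Neither $\ell$ nor the law of $F_t$ depends on $q$. Let $q\to1$. ∎

**The Hypothesis on Limits** For LC-ETD, the coefficients $c_{t,k}$ are nonnegative and sum to one. For fixed $k$ and $t>k$, they satisfy $c_{t,k}\le g(t-k)\to0$. Eq. (13) and Assumption 2.1 thus imply $\mathbb E[F_tf(S_t)]\to d_\pi(f)$. Also, $\mathbb E|M_t-F_t|\le h(t)+g(t)\to0$. Unrolling the trace and applying dominated convergence,

$$\mathbb E[\mathbf X_t]=\sum_{l=0}^t(\gamma\lambda)^l\,\mathbb E\big[M_{t-l}\,\boldsymbol\phi_{t-l}\,(P_\pi^l\mathbf y)(S_{t-l})^\top\big]\to\mathbf G .$$

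The conclusion of He et al. (2023) therefore holds under Assumptions 2.1–2.3 alone.

## C PROOF OF THE LOWER BOUND

**Proof of Theorem 4.1.** Choose $h\in(0,1)$ so small that $u\doteq(1+h)^2/(1-h)>1$ satisfies

$$u^2<\chi,\qquad\frac{\log(1/q)}{\log\big(\chi/(q^2u^2)\big)}<\kappa'. \tag{14}$$

*The tasks.* Each function $f:\{0,1,\dots\}\to\{0,h\}$ defines a task. A state is a pair $(j,y)$ consisting of a counter $j\ge0$ and a sign $y\in\{-1,1\}$. The counter starts at zero. Action $0$ resets it to zero. Action $1$ increments it with probability $q$ and otherwise resets it. At each time, a fresh sign is drawn with mean $f(j)$, where $j$ is the current counter. The reward is $y$, and the feature is $1$. The target policy always takes action $1$, and the behavior policy takes it with probability $1/\chi$.

Under either policy, the chain regenerates with probability at least $1-q$ at each step. Hence Assumptions 2.1–2.3 hold with $\zeta=q$, and $\zeta_{\rm ess}\le q$. The fixed point is

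$$\bar\theta_{\rm On}(f)=\frac{1-q}{1-\gamma}\sum_{j\ge0}q^jf(j).$$

*Changing one level.* Suppose that $f$ and $f'$ differ only at $m\ge1$. Their fixed points differ by $g_m\doteq h(1-q)q^m/(1-\gamma)$.

Cut the trajectory after every action $0$. The resulting blocks are independent and identically distributed, and the first $t$ observations are a function of the observations in the first $t$ blocks. A block contains exactly $\ell$ actions equal to $1$ with probability at most $\chi^{-\ell}$, and this probability does not depend on $f$. Given $\ell$, the block's rewards have the mass function

$$p_f(y_0,\dots,y_\ell)=2^{-\ell-1}\,\mathbb E\prod_{i=0}^\ell\big(1+y_if(j_i)\big),$$

where the expectation is over the counter path $(j_i)$.

If $\ell<m$, the counter cannot reach $m$, so $p_f=p_{f'}$. Otherwise, it visits $m$ with probability at most $(\ell+1)q^m$. Therefore

$$|p_f-p_{f'}|\le\Big(\frac{1+h}2\Big)^{\ell+1}(\ell+1)q^m,\qquad p_{f'}\ge\Big(\frac{1-h}2\Big)^{\ell+1}.$$

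These bounds give

$$\mathrm{KL}(p_f\,\|\,p_{f'})\le\sum_y\frac{(p_f(y)-p_{f'}(y))^2}{p_{f'}(y)}\le(\ell+1)^2q^{2m}u^{\ell+1}.$$

The divergence between the laws of the first $t$ observations is thus at most

$$tq^{2m}\sum_{\ell\ge m}(\ell+1)^2u^{\ell+1}\chi^{-\ell}\le Ctm^2(q^2u/\chi)^m .$$

At time $t(m)\doteq\lfloor(\chi/(q^2u^2))^m\rfloor$, this is at most $Cm^2u^{-m}$, which tends to zero uniformly in $f$. For large $m$, Pinsker's inequality bounds the total variation distance by $1/2$. The estimate cannot be strictly within $g_m/2$ of both fixed points. Consequently, at least one of the two tasks has

$$\mathbb P\big(|\hat\theta_{t(m)}-\bar\theta_{\rm On}|\ge g_m/2\big)\ge1/4. \tag{15}$$

By Eq. (14), we also have $g_m\ge4\,t(m)^{-\kappa'}$ for large $m$.

*Building one task.* Choose large levels $m_1<m_2<\cdots$ with $m_{i+1}>t(m_i)$ and $g_{m_{i+1}}\le g_{m_i}/5$. Start from $f_0\equiv0$. Given $f_{i-1}$, consider the two functions that agree with it away from $m_i$, and let $f_i$ be one that satisfies Eq. (15) at $m=m_i$. Let $f$ be the pointwise limit of the $f_i$.

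The counter cannot reach $m_{i+1}$ by time $t(m_i)$, so the observations up to that time have the same law under $f$ and $f_i$. Moreover,

$$|\bar\theta_{\rm On}(f)-\bar\theta_{\rm On}(f_i)|\le\sum_{l>i}g_{m_l}\le g_{m_i}/4 .$$

On the task $f$, the error at time $t(m_i)$ is therefore at least $g_{m_i}/4\ge t(m_i)^{-\kappa'}$ with probability at least $1/4$. This holds for every $i$. ∎
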